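# Optimal coverage error for the conditional distribution in the single index model under arbitrary small ball probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close to $1-\gamma$ the coverage of a confidence set for a conditional distribution function can be kept, given a bound on its expected length. The observations are i.i.d., the functional index is known, and the model is Hölder of order at most one. For every positive small ball probability that vanishes at zero, the optimal error is governed by one explicit integral over all scales. The lower and upper bounds are nonasymptotic and match up to constants, in the length and in the exponent, that depend only on $\gamma$. The upper bound is attained by randomized intervals that use the law of the index. As an application, we characterize the lengths at which asymptotically exact intervals exist. The same formula holds for irregular linear functionals over closed convex symmetric classes in Gaussian white noise.

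**2010 Mathematics Subject Classification:** 62G15, 62G05, 62G20

**Key words and phrases:** coverage error, single functional index model, conditional distribution, small ball probability, lower bound

## 1 Introduction

Limit theorems for functional kernel estimators are usually stated for a general small ball probability $\varphi$, see Ferraty *et al.* (2007). In the single functional index model, Hamdaoui *et al.* (2017) studied the asymptotic normality of the kernel estimator of the conditional distribution $F(\theta,y,x)$ for a fixed index $\theta$, and proposed an interval whose coverage is to converge to $1-\gamma$. They allow three limits for $\varphi(uh)/\varphi(h)$: a power of $u$, the Dirac function at $1$, and the constant $1$. One may ask how short such an interval can be, and how accurate its coverage, when any procedure is allowed.

Estimation rates under irregular designs were obtained by Gaïffas (2005) and Chagny and Roche (2014). For intervals with coverage *at least* $1-\gamma$, the optimal length is given by a modulus of continuity, see Donoho (1994), Low (1997) and Armstrong and Kolesár (2018). Low (1995) and Derumigny and Schmidt-Hieber (2023) showed that the bias cannot be negligible at the usual optimal rates, and Pfanzagl (2000) found related obstructions for locally uniform limit laws and confidence limits. Worst case coverage error was introduced as a criterion by Hall and Jing (1995). The closest work is that of Calonico *et al.* (2022), who optimize it among Wald intervals based on local polynomials, for a design density bounded away from zero and infinity.

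Here the optimization is over all confidence sets, and the design needs neither a density nor regular variation. We show that the logarithm of the optimal error is given by an integral of $\varphi$ over all scales below the usual bandwidth. It follows that asymptotically exact intervals exist at the bias–variance rate in the Dirac and constant cases, and not in the power case. We also give curves for which coverage error $1/n$ costs a factor $(\log n)^{1/4}$ in length, while coverage $1-1/n$ costs at least $(\log n)^{1/2}$.

Section 2 describes the model. Section 3 contains the results and reduces them to four lemmas, which are proved in Section 4.

## 2 Model and basic assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space. Fix $\theta,x\in\mathcal H$, $y\in\mathbb R$ and $\gamma\in(0,1)$, and put $q=1-\gamma$ and $Z=\langle X-x,\theta\rangle$. The law of $X$ is fixed. The conditional law of $Y$ given $X$ depends only on $Z$ and has distribution function $F(\cdot\mid Z)$. The target is $F(\theta,y,x)=F(y\mid0)$.

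Given $L>0$ and $b,b'\in(0,1]$, we use the following assumptions.

- **(H1)** $\varphi(h):=\mathbb P(|Z|\le h)>0$ for $h>0$, and $\varphi(h)\to0$ as $h\to0$.
- **(H2)** $|F(v_1\mid z_1)-F(v_2\mid z_2)|\le L(|z_1-z_2|^{b}+|v_1-v_2|^{b'})$ for all real $v_1,v_2,z_1,z_2$.
- **(H3)** $1/4\le F(\theta,y,x)\le3/4$.
- **(H4)** For every $u\in(0,1]$, $\varphi(uh)/\varphi(h)\to\xi_0(u)$ as $h\to0$.

Let $\mathcal F$ be the class of all $F$ satisfying (H2) and (H3). A confidence set $\mathcal C\subset\mathbb R$ may depend, in a jointly measurable way, on the sample and on independent auxiliary randomness. It may be empty, and it may use $\theta$, $L$, $b$ and the law of $X$. Its length $|\mathcal C|$ is its Lebesgue measure. The optimal coverage error at length $s$ is

$$
\mathcal E_n(s)=\inf\Big\{\sup_{F\in\mathcal F}\big|\mathbb P_F\big(F(\theta,y,x)\in\mathcal C\big)-q\big|\ :\ \sup_{F\in\mathcal F}\mathbb E_F|\mathcal C|\le s\Big\}.
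$$

Put $\rho(z)=L|z|^b$ and $\Phi(r)=\mathbb P(\rho(Z)\le r)=\varphi((r/L)^{1/b})$. The rate at which the usual bias and variance bounds balance is

$$
r_n=\inf\{r>0: nr^2\Phi(r)\ge1\}.
$$

Our results are expressed through

$$
N_s(r)=ns^2\Phi(r),\qquad I_n(s)=\int_0^s N_s(r)\,\mathbf 1_{\{N_s(r)\ge1\}}\,\frac{dr}{r}. \tag{1}
$$

Under (H1), $I_n(s)$ is finite and nondecreasing in $s$.

**Comments on the assumptions.** Conditions (H1), (H2) and (H4) correspond to (H1), (H2) and (H5) of Hamdaoui *et al.* (2017). Condition (H3) keeps the variance $F(1-F)$ away from zero, and (H4) is used only in Corollary 1. We use neither their theorem nor their bandwidth conditions. As printed, their (H6)(i) and (H7)(ii) are incompatible when $h=h_K$.

**Remark 1** The function $\xi_0$ is monotone and multiplicative, so $\xi_0(u)=u^\kappa$ for some $\kappa\in[0,\infty]$. The constant case is $\kappa=0$ and the Dirac case is $\kappa=\infty$. If $\langle X,\theta\rangle$ has a density, Lebesgue's differentiation theorem gives $\kappa=1$ for almost every $x$ under the law of $X$.

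## 3 Main results: Optimal coverage error for $F(\theta,y,x)$

**Theorem 1** *Under (H1), there are constants $c_1,c_2>0$, depending only on $\gamma$, such that for all $n\ge1$ and $0<s\le q/16$,*

$$
\exp\{-c_2(1+I_n(c_2s))\}\ \le\ \mathcal E_n(s)\ \le\ 2\exp\{-I_n(c_1s)\}. \tag{2}
$$

*The upper bound is attained by a randomized interval. The lower bound needs the length constraint only at one member of $\mathcal F$, under which $Y$ is independent of $X$.*

To interpret (1), sort the observations by $|Z_i|$ and cut them into batches of size $s^{-2}$. About $N_s(r)$ batches have bias at most $r$. Thus $e^{-I_n(s)}$ is roughly the product of the ratios bias$/s$ over all batches with bias below $s$.

**Proof.** Write $B_i=\mathbf 1_{\{Y_i\le y\}}$.

*Lower bound.* Let $\mathcal P$ be the set of functions $p:\mathbb R\to[1/4,3/4]$ with $|p(z)-p(z')|\le L|z-z'|^b$. Let $Q_0$ and $Q_1$ be the uniform distribution functions on $[y-L^{-1/b'},y]$ and $[y,y+L^{-1/b'}]$. For $p\in\mathcal P$,

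$$
F_p(v\mid z)=p(z)Q_0(v)+(1-p(z))Q_1(v)
$$

belongs to $\mathcal F$ and has target $p(0)$. The corresponding laws $\mathbb P_p$ are mutually equivalent, with likelihood ratios depending only on the pairs $(Z_i,B_i)$.

We continue the coverage probability analytically along a curve of complex-valued "models". Analytic methods for similar tests go back to Linnik (1968), and Polyanskiy *et al.* (2017) used complex interpolation to obtain minimax bounds.

**Lemma 1** *Let $g_0,\dots,g_J$ be vectors of a real Hilbert space with norm $\|\cdot\|_*$, such that $\langle g_j-g_k,g_k\rangle_*\ge0$ for $j<k$. Suppose that $\|g_j\|_*^2\le q^2N_j/128$, where $N_J<1$ and $\sum_jN_j\mathbf 1_{\{N_j\ge1\}}\le2I$. In the complexified space, put*

$$
f_w=g_0+\sum_{j=1}^Jw^j(g_j-g_{j-1}),\qquad w\in\mathbb C. \tag{3}
$$

*Let $\psi$ be an entire function and $\psi_*$ a number such that $|\psi_*|\ge q/2$ and, for all $w$,*

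$$
|\psi(w)|^2\le e^{\|f_w\|_*^2},\qquad|\psi(w)-\psi_*|^2\le e^{\|f_w\|_*^2}-1. \tag{4}
$$

*Then $\max_{0\le w\le1/4}|\psi(w)|\ge(q/5)^{8(1+I)}$.*

**Lemma 2** *Assume (H1). Let $p_0\in\mathcal P$, $0<u\le4s/q$ and $\sigma=128s/q^2$. Let $\mathcal B$ be the set of functions $f:\mathbb R\to[0,u]$ that vanish on $\{\rho\ge\sigma\}$ and satisfy $f(0)=u$ and $|f(z)-f(z')|\le L|z-z'|^b$. If $p_0+\mathcal B\subset\mathcal P$ and $\mathbb P_{p_0}(p_0(0)+u\in\mathcal C)\le q/2$, then*

$$
\sup_{f\in\mathcal B}\big|\mathbb P_{p_0+f}(p_0(0)+u\in\mathcal C)-q\big|\ge(q/5)^{8(1+I_n(\sigma))}.
$$

Take $p_0\equiv1/2$ and suppose that $\mathbb E_{p_0}|\mathcal C|\le s$. By the identity $\mathbb E|\mathcal C|=\int\mathbb P(t\in\mathcal C)\,dt$ of Pratt (1961), some $u\in(0,4s/q]$ satisfies $\mathbb P_{p_0}(1/2+u\in\mathcal C)\le q/2$. Since $u\le1/4$, Lemma 2 applies and gives the lower bound.

*Upper bound.* We combine independent estimators with small median bias. This starting point is that of the HulC of Kuchibhotla *et al.* (2024), which takes their convex hull. The next lemma makes the median biases *multiply*, at a length that does not grow with the number of estimators.

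**Lemma 3** *There is an integer $k_0\ge576$, depending only on $\gamma$, with the following property. From real random variables $M_{jl}$, $0\le j\le J$, $1\le l\le k_02^j$, one can construct a randomized interval $\mathcal C$, by a rule depending only on $\gamma$ and $J$. If the $M_{jl}$ are independent and*

$$
|2\mathbb P(M_{jl}>a)-1|\le\delta_j/14,\qquad\mathbb E(M_{jl}-a)^2\le\tau^2
$$

*for some $a\in\mathbb R$, $\delta_j\in[0,1]$ and $\tau>0$, then*

$$
|\mathbb P(a\in\mathcal C)-q|\le2\prod_{j=0}^J\delta_j^{\,2^{j+1}},\qquad\mathbb E|\mathcal C|\le24\tau .
$$

**Lemma 4** *There is a randomized estimator $M$ based on $m$ independent Bernoulli variables such that, whenever all their means lie within $r$ of some $a\in[1/4,3/4]$,*

$$
|2\mathbb P(M>a)-1|\le r\sqrt{32m/3},\qquad\{\mathbb E(M-a)^2\}^{1/2}\le r+2/\sqrt m .
$$

Put $\sigma=c_1s$ and $m=\lfloor(4k_0\sigma^2)^{-1}\rfloor$. For small $c_1$ we have $m\ge(8k_0\sigma^2)^{-1}$. Define

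$$
R_j=\inf\{r>0:N_\sigma(r)\ge2^j\},\qquad j\ge0.
$$

If $R_0\ge\sigma$, then $I_n(\sigma)=0$ and the empty set suffices. Otherwise let $J$ be the last index with $R_J<\sigma$, and put $\delta_j=R_j/\sigma$. By right continuity, $N_\sigma(R_j)\ge2^j$ for $j\le J$. Since $N\mathbf 1_{\{N\ge1\}}\le\sum_{j\ge0}2^{j+1}\mathbf 1_{\{N\ge2^j\}}$,

$$
I_n(\sigma)\le\sum_{j=0}^J2^{j+1}\log(1/\delta_j). \tag{5}
$$

Let $\Omega$ be the event that, for each $j\le J$, at least $2^{j-1}/\sigma^2$ observations satisfy $\rho(Z_i)\le R_j$. Their expected number is at least $2^j/\sigma^2$, so Chernoff's bound gives

$$
\mathbb P(\Omega^c)\le\sum_{j\ge0}e^{-2^j/(8\sigma^2)}\le16\sigma^2.
$$

On $\Omega^c$, report $[1/4,3/4]$ with probability $q$ and the empty set otherwise. The conditional coverage is then exactly $q$.

On $\Omega$, order the observations by $|Z_i|$, breaking ties by $i$, and cut them into batches of size $m$. The first $k_0$ batches form group $0$, the next $2k_0$ form group $1$, and so on up to group $J$. Groups $0,\dots,j$ use at most $k_02^{j+1}m\le2^{j-1}/\sigma^2$ observations. Hence $\rho(Z_i)\le R_j$ throughout group $j$.

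Apply Lemma 4 to the $B_i$ of each batch, conditionally on $X_1,\dots,X_n$, with $a=F(\theta,y,x)$. The resulting estimators $M_{jl}$ are conditionally independent. Moreover,

$$
R_j\sqrt{32m/3}\le\delta_j\sqrt{8/(3k_0)}\le\delta_j/14 .
$$

So Lemma 3 applies with $\tau=(1+2\sqrt{8k_0})\sigma$. By (5), the conditional coverage error is at most $2e^{-I_n(\sigma)}$. The unconditional expected length is at most $24\tau+8\sigma^2$, which is at most $s$ for small $c_1$. $\square$

**Remark 2** The proof uses only that $L|\langle x'-x'',\theta\rangle|^b$ is a pseudometric. Theorem 1 therefore also holds in the fully functional model, with $\|x'-x''\|$ in place of $|\langle x'-x'',\theta\rangle|$. The intervals constructed above serve to show that the lower bound is sharp. We do not propose them for practical use.

Asymptotic normality gives convergence of the coverage for each fixed $F$, with no uniformity. This weaker requirement does not permit shorter intervals.

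**Theorem 2** *Under (H1), let $s_n>0$ tend to $0$. The following are equivalent.*

*(a) $I_n(\lambda s_n)\to\infty$ for some $\lambda>0$.*

*(b) There are randomized intervals $\mathcal C_n$ with expected length $O(s_n)$ and coverage tending to $1-\gamma$, both uniformly over $\mathcal F$.*

*(c) There are randomized intervals $\mathcal C_n$ such that, for each fixed $F\in\mathcal F$, $|\mathcal C_n|=O_{\mathbb P}(s_n)$ and the coverage tends to $1-\gamma$.*

**Proof.** Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (c) holds and (a) fails. For each integer $\lambda\ge1$, there are then $I_\lambda^*<\infty$ and infinitely many $n$ with $I_n(256\lambda s_n/q^2)\le I_\lambda^*$. Put $\Delta_\lambda=\frac12(q/5)^{8(1+I_\lambda^*)}$.

Let $\mathcal P_{\lambda,n_0}$ be the set of $p\in\mathcal P$ such that, for all $n\ge n_0$,

$$
\mathbb P_p(|\mathcal C_n|>\lambda s_n)\le q/4,\qquad|\mathbb P_p(p(0)\in\mathcal C_n)-q|\le\Delta_\lambda . \tag{6}
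$$

By (c), these countably many sets cover $\mathcal P$, which is complete in the supremum norm. By Baire's theorem, one of them is dense in a nonempty open set $O\subset\mathcal P$. Fix its $\lambda$ and $n_0$.

For fixed $n\ge n_0$, the map $p\mapsto\mathbb P_p$ is continuous in total variation. Thus the first inequality in (6) holds throughout $O$. Let $\mathcal A_n$ be the countable set of points that are endpoints of $\mathcal C_n$ with positive probability. It does not depend on $p$. The coverage is continuous at every $p$ with $p(0)\notin\mathcal A_n$, so the second inequality holds at all such $p\in O$.

Take $p\in O$ and, for small $\beta>0$, put

$$
p_0(z)=\beta/2+(1-\beta)\,p\big(\operatorname{sign}(z)(|z|-\beta)_+\big).
$$

Then $p_0\in O$. This function is constant on $[-\beta,\beta]$, is at most $3/4-\beta/4$, and has Hölder constant at most $(1-\beta)L$.

We apply Lemma 2 with $s=2\lambda s_n$. For large $n$, every $f\in\mathcal B$ is supported in $[-\beta/2,\beta/2]$ and bounded by $\min\{\beta/4,\beta L(\beta/2)^b\}$, whatever $u\le 4s/q$. The Hölder inequality for $p_0+f$ is immediate when both points lie in $[-\beta,\beta]$, or both lie outside $[-\beta/2,\beta/2]$. In the remaining case $|z-z'|\ge\beta/2$, so $|f(z)-f(z')|\le\beta L|z-z'|^b$. Hence $p_0+\mathcal B\subset O$ for large $n$.

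By Pratt's identity, the set of $u$ with

$$
\mathbb P_{p_0}\big(p_0(0)+u\in\mathcal C_n,\ |\mathcal C_n|\le\lambda s_n\big)>q/4
$$

has measure at most $4\lambda s_n/q$. Choose $u\in(0,8\lambda s_n/q]$ outside this set, with $p_0(0)+u\notin\mathcal A_n$. Then $\mathbb P_{p_0}(p_0(0)+u\in\mathcal C_n)\le q/2$. For infinitely many $n$, Lemma 2 shows that the supremum of the coverage errors on $p_0+\mathcal B$ is at least $2\Delta_\lambda$. This contradicts (6). $\square$

The three forms of $\xi_0$ can now be compared.

**Corollary 1** *Assume (H1) and (H4), with $\xi_0(u)=u^\kappa$.*

*(i) If $\kappa=0$ or $\kappa=\infty$, statements (b) and (c) hold with $s_n=r_n$.*

*(ii) If $0<\kappa<\infty$ and $s_n\to0$, they hold if and only if $s_n/r_n\to\infty$. In particular, no estimators $T_n$ and standard errors $S_n>0$ satisfy, for every $F\in\mathcal F$, both $S_n=O_{\mathbb P}(r_n)$ and*

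$$
\frac{T_n-F(\theta,y,x)}{S_n}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).
$$

**Proof.** We have $r_n\to0$ and, for $0<v<1$,

$$
1\le nr_n^2\Phi(r_n)\le v^{-2}\Phi(r_n)/\Phi(vr_n).
$$

If $\kappa<\infty$, it follows that $nr_n^2\Phi(vr_n)\to v^{\kappa/b}$ for every $v>0$. If $\kappa=\infty$, this quantity tends to infinity for every $v>1$. In both cases of (i), Fatou's lemma gives $I_n(2r_n)\to\infty$.

Let $0<\kappa<\infty$ and $\lambda\ge1$, and choose $v_0>0$ with $\lambda^2v_0^{\kappa/b}<1$. For large $n$, the indicator in $I_n(\lambda r_n)$ vanishes below $v_0r_n$, and $N_{\lambda r_n}$ is bounded on $[v_0r_n,\lambda r_n]$. Thus $I_n(\lambda r_n)$ is bounded, and (a) forces $s_n/r_n\to\infty$. Conversely, $I_n(s)\ge\log(s/r_n)$ for $s\ge r_n$. The last assertion follows by applying Theorem 2 to the normal interval built from $T_n$ and $S_n$. $\square$

A simple way to obtain coverage error $\varepsilon$ is to take an interval with coverage at least $1-\varepsilon$ and discard it with probability $\gamma$. This can lose an unbounded factor in length, at every curve in the support of $X$.

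**Example 1** Let $(e_k)_{k\ge1}$ be orthonormal, let $(\omega_k)$ be independent fair signs, and let $d>1$. Put

$$
\theta=\sum_k2^{-k}e_k,\qquad X=\sum_k2^ke^{-2k^d}\omega_ke_k,
$$

and let $x$ be any point of the support of $X$. The signs of $X$ and $x$ first differ at $k$ with probability $2^{-k}$, and then $e^{-2k^d}\le|Z|\le3e^{-2k^d}$. Therefore, as $r\to0$,

$$
\Phi(r)\asymp\exp\{-c_0(\log(1/r))^{1/d}\},\qquad c_0=(2b)^{-1/d}\log2 .
$$

Hence $\ell_n:=\log(1/r_n)\sim\frac12\log n$ and $nr_n^2\Phi(r_n)\asymp1$.

Let $\lambda$ lie between a large constant and $\log n$. For $v\ge-\log\lambda$,

$$
N_{\lambda r_n}(r_ne^{-v})\asymp\lambda^2\exp\{-c_0[(\ell_n+v)^{1/d}-\ell_n^{1/d}]\}.
$$

The bracket is $o(1)$ for $v\le0$, and is of order $v/\ell_n^{1-1/d}$ for $0\le v\le\ell_n$. For $v>\ell_n$ and large $n$, the left side is below $1$. Integrating in $v$ gives

$$
I_n(\lambda r_n)\asymp\lambda^2(\log n)^{1-1/d}.
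$$

By Theorem 1, the shortest expected length compatible with coverage error $1/n$ is of exact order

$$
r_n(\log n)^{1/(2d)} .
$$

By contrast, suppose that $\mathcal C$ has coverage at least $1-1/n$ and expected length at most $s\le1/16$ on $\mathcal F$. Choose $u\in(0,4s]$ with $\mathbb P_{1/2}(1/2+u\in\mathcal C)\le1/2$, and put $p=1/2+(u-\rho)_+$. The event $\{1/2+u\notin\mathcal C\}$ gives

$$
\tfrac12\log n-\log2\le\mathrm{KL}(\mathbb P_{1/2},\mathbb P_p)\le\tfrac{16}3nu^2\Phi(u).
$$

Thus $s$ is at least of order $r_n(\log n)^{1/2}$. The case $d=2$ is the one announced in the introduction.

Finally, formula (1) is not tied to Hölder classes. Suppose that we observe $\mathbf Y=f+n^{-1/2}\dot W$, where $\dot W$ is Gaussian white noise on $\mathcal H$ and $f$ belongs to a closed convex symmetric set $\mathcal K$. The target is $Tf$, where $T$ is linear on the span of $\mathcal K$ and continuous on $\mathcal K$, with $r^*=\sup_{\mathcal K}T>0$. Put

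$$
\Phi(r)=r^{-2}\min\{\|f\|^2:f\in\mathcal K,\ Tf=r\},\qquad0<r<r^*. \tag{7}
$$

The function $r\sqrt{\Phi(r)}$ is the inverse modulus of continuity. It is convex, so $\Phi$ is continuous and nondecreasing, and $\Phi$ is positive. We call $T$ irregular if $\Phi(r)\to0$ as $r\to0$.

**Theorem 3** *In this Gaussian model, let $T$ be irregular. Define $\mathcal E_n(s)$ with $\mathcal K$ and $Tf$ in place of $\mathcal F$ and $F(\theta,y,x)$, and define $I_n$ by (1) and (7). Then (2) holds for all $n\ge1$ and $0<s<r^*/c_2$, with constants $c_1<c_2$ depending only on $\gamma$. The upper bound is attained by a randomized interval.*

**Proof.** *Lower bound.* Choose $u\in(0,4s/q]$ with $\mathbb P_0(u\in\mathcal C)\le q/2$. Put $\sigma=128s/q^2$, $t_j=\sigma2^{-j-1}$ and $N_j=N_\sigma(t_j)$, and take $J$ with $N_J<1$. Integration over the intervals $[t_j,2t_j]$ gives $\sum_jN_j\mathbf 1_{\{N_j\ge1\}}\le2I_n(\sigma)$.

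Let $g_j$ be the point of least norm in $\{g\in(u/t_j)\mathcal K:Tg=u\}$. These convex sets increase with $j$, so $\langle g_j-g_k,g_k\rangle\ge0$ for $j<k$. With $\|\cdot\|_*^2=n\|\cdot\|^2$, we have $\|g_j\|_*^2=(u/\sigma)^2N_j\le q^2N_j/128$.

Using the bilinear extension of the inner product, put

$$
\Lambda_w=\exp\{n\langle\mathbf Y,f_w\rangle-n\langle f_w,f_w\rangle/2\},\qquad\psi(w)=\mathbb E_0[(\mathbf 1_{\{u\in\mathcal C\}}-q)\Lambda_w].
$$

The function $\psi$ is entire, $\mathbb E_0\Lambda_w=1$ and $\mathbb E_0|\Lambda_w|^2=e^{\|f_w\|_*^2}$. The Cauchy–Schwarz inequality gives (4) with $\psi_*=\mathbb P_0(u\in\mathcal C)-q$.

For $0\le w\le1/4$, $f_w$ is a convex combination of the $g_j$ with weights at most $4^{-j}$. Since $\sum_j4^{-j}u/t_j\le4u/\sigma\le1$, we have $f_w\in\mathcal K$ and $Tf_w=u$. Thus $\psi(w)$ is the signed coverage error at $f_w$, and Lemma 1 gives the lower bound.

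*Upper bound.* We first construct linear estimators, in the manner of Donoho (1994). If $f\in\mathcal K$ and $Tf>r$, rescaling $f$ shows that $Tf\le\Phi(r)^{-1/2}\|f\|$. Hence, on the span of $\mathcal K$,

$$
|Tf|\le r\|f\|_{\mathcal K}+\Phi(r)^{-1/2}\|f\|,
$$

where $\|\cdot\|_{\mathcal K}$ is the gauge of $\mathcal K$. By the Hahn–Banach theorem, $T$ is the sum of two linear functionals bounded by these two seminorms. The second has the form $\langle v,\cdot\rangle$, and $\langle v,\mathbf Y\rangle$ has bias at most $r$ and variance at most $1/(n\Phi(r))$.

Define $\sigma=c_1s$, $R_j$, $J$ and $\delta_j$ as in Theorem 1, the case $I_n(\sigma)=0$ being again trivial. We obtain jointly Gaussian estimators $T_j$ with bias at most $R_j$ and variance at most $\sigma^22^{-j}$.

We replace them inductively by independent Gaussian estimators $T_j'$ with bias at most $2R_j$ and variance exactly $100\sigma^22^{-j}$. For $i<j$, let $\alpha_i=\operatorname{Cov}(T_j,T_i')/\operatorname{Var}T_i'$. These numbers do not depend on $f$, and

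$$
\sum_{i<j}|\alpha_i|\le\tfrac1{10}\sum_{k\ge1}2^{-k/2}\le\tfrac14 .
$$

The estimator $(T_j-\sum_i\alpha_iT_i')/(1-\sum_i\alpha_i)$ is independent of $T_0',\dots,T_{j-1}'$. Its bias is at most $\frac43(R_j+\frac12R_j)=2R_j$, and its variance is at most $\frac{16}9\sigma^22^{-j}$. Adding independent Gaussian noise gives $T_j'$.

Take independent $\mathcal N(0,100k_0\sigma^2)$ variables $V_{jl}$, $l\le k_02^j$, with group means $\bar V_j$. The variables $M_{jl}=T_j'+V_{jl}-\bar V_j$ are independent and normal, with variance $100k_0\sigma^2$ and bias at most $2R_j$. They satisfy the conditions of Lemma 3 with $a=Tf$ and $\tau^2=101k_0\sigma^2$. Inequality (5) and a small choice of $c_1$ complete the proof. $\square$

## 4 Proofs of the technical lemmas

**Proof of Lemma 1.** Put $\varepsilon=1/(2+2I)$. For $j>J$, set $g_j=g_J$ and $N_j=N_J$. Write $d_0=g_0$ and $d_j=g_j-g_{j-1}$. Let $U$ be the harmonic function in the unit disc with boundary values $\|f_w\|_*^2$. Since $\|f_w\|_*^2$ is subharmonic, it is at most $U(w)$ in the disc.

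*A bound on $U$.* Expanding the boundary values gives

$$
U(1-\varepsilon)=\sum_{j,k}(1-\varepsilon)^{|j-k|}\langle d_j,d_k\rangle_* .
$$

Cut each edge $(j,j+1)$, $j\ge0$, independently with probability $\varepsilon$. Let $\nu_1<\nu_2<\cdots$ be the left endpoints of the cut edges. Two integers $j,k$ remain in the same block with probability $(1-\varepsilon)^{|j-k|}$. Therefore

$$
U(1-\varepsilon)=\mathbb E\Big[\|g_{\nu_1}\|_*^2+\sum_{i\ge1}\|g_{\nu_{i+1}}-g_{\nu_i}\|_*^2\Big].
$$

By assumption, $\|g_k-g_j\|_*^2\le\|g_j\|_*^2-\|g_k\|_*^2$ for $j<k$. These bounds telescope, so

$$
U(1-\varepsilon)\le2\varepsilon\sum_{j\ge0}(1-\varepsilon)^j\|g_j\|_*^2\le\frac{q^2}{64}(1+2\varepsilon I)\le\frac{q^2}{32}. \tag{8}
$$

It follows from (4) that

$$
|\psi(1-\varepsilon)|\ge q/2-(e^{q^2/32}-1)^{1/2}\ge q/4 . \tag{9}
$$

*Propagation from $[0,1/4]$.* We may assume that $|\psi|\le1$ on $[0,1/4]$. Let $\Delta\in(0,1]$ be any bound for $|\psi|$ there. The Green potential

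$$
\Gamma(w)=4\int_0^{1/4}\log\Big|\frac{1-tw}{w-t}\Big|\,dt
$$

is continuous on the closed disc, harmonic off $[0,1/4]$, and zero on the circle. On $[0,1/4]$ it is at most $1+\log8<4$. For $1/2\le w<1$ we have $(1-tw)/(w-t)\ge1/w$, whence $\Gamma(1-\varepsilon)\ge\varepsilon$.

The function $\log|\psi|-U/2-(\Gamma/4)\log\Delta$ is subharmonic in the disc minus $[0,1/4]$. It is nonpositive on the circle by (4), and on $[0,1/4]$ by the choice of $\Delta$. The maximum principle, (8) and (9) give

$$
q/4\le e^{1/64}\Delta^{\varepsilon/4}.
$$

Thus $\Delta\ge(q/5)^{4/\varepsilon}=(q/5)^{8(1+I)}$. $\square$

**Proof of Lemma 2.** Put $t_j=\sigma2^{-j-1}$ and $N_j=N_\sigma(t_j)$. By (H1), there is $J$ with $N_J<1$. Integration over the intervals $[t_j,2t_j]$ gives

$$
\sum_jN_j\mathbf 1_{\{N_j\ge1\}}\le I_n(\sigma)/\log2\le2I_n(\sigma).
$$

Take

$$
\|f\|_*^2=\tfrac{16}3\,n\,\mathbb E|f(Z)|^2,\qquad g_j=u(1-\rho/t_j)_+ .
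$$

For $j<k$ we have $g_j\ge g_k\ge0$, so $\langle g_j-g_k,g_k\rangle_*\ge0$. Since $u/\sigma\le q/32$,

$$
\|g_j\|_*^2\le\tfrac{16}3(u/\sigma)^2N_j\le q^2N_j/128 .
$$

With $f_w$ as in (3) and $a=p_0(0)+u$, define

$$
\Lambda_w=\prod_{i=1}^n\Big(1+f_w(Z_i)\frac{B_i-p_0(Z_i)}{p_0(Z_i)(1-p_0(Z_i))}\Big),\qquad\psi(w)=\mathbb E_{p_0}[(\mathbf 1_{\{a\in\mathcal C\}}-q)\Lambda_w].
$$

Then $\psi$ is a polynomial, $\mathbb E_{p_0}\Lambda_w=1$, and

$$
\mathbb E_{p_0}|\Lambda_w|^2=\Big(1+\mathbb E\frac{|f_w(Z)|^2}{p_0(Z)(1-p_0(Z))}\Big)^n\le e^{\|f_w\|_*^2}.
$$

The Cauchy–Schwarz inequality gives (4) with $\psi_*=\mathbb P_{p_0}(a\in\mathcal C)-q$, and $|\psi_*|\ge q/2$.

For $0\le w\le1/4$, $f_w$ is a convex combination of the $g_j$ with weights at most $4^{-j}$. Its Hölder constant is at most $\sum_j4^{-j}Lu/t_j\le4Lu/\sigma\le L$, so $f_w\in\mathcal B$. For these $w$, $\Lambda_w$ is the likelihood ratio of $\mathbb P_{p_0+f_w}$ to $\mathbb P_{p_0}$. Hence $\psi(w)=\mathbb P_{p_0+f_w}(a\in\mathcal C)-q$, and Lemma 1 concludes. $\square$

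**Proof of Lemma 3.**

*Step 1: a threshold function with no terms of low degree.* Let $D\ge1$ be an integer, $k=64D$ and $\eta=2\cdot16^{-D}$. Let $W$ be the number of plus signs among $k$ independent signs $\omega_1,\dots,\omega_k$. We construct $G:\{0,\dots,k\}\to\mathbb R$ such that

$$
G(i)=1\ \text{ for } i>3k/4,\qquad G(i)=0\ \text{ for } i<k/4,\qquad|G(i)|\le\eta\ \text{ otherwise}, \tag{10}
$$

and, for every $\delta\in[0,1]$,

$$
|\mathbb EG(W)|\le\delta^D\quad\text{whenever}\quad\max_l|\mathbb E\omega_l|\le\delta/14 . \tag{11}
$$

First let the signs be fair, and let $v$ be a multilinear polynomial in them of degree at most $D$. Bonami's inequality states that $\|v\|_4\le3^{D/2}\|v\|_2$ (O'Donnell (2014), Chapter 9). With Hölder's inequality it gives $\|v\|_2\le3^D\|v\|_1$.

Let $\mathcal M=\{k/4\le W\le3k/4\}$. Hoeffding's inequality gives $\mathbb P(\mathcal M^c)\le2e^{-8D}$. Therefore

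$$
\mathbb E|v|\mathbf 1_{\mathcal M^c}\le\sqrt2\,(3e^{-4})^D\,\mathbb E|v|\le\sqrt2\cdot16^{-D}\,\mathbb E|v|,
$$

and so $\mathbb E|v|\mathbf 1_{\mathcal M^c}\le\eta\,\mathbb E|v|\mathbf 1_{\mathcal M}$.

The functional $v|_{\mathcal M}\mapsto-\mathbb E\,v\mathbf 1_{\{W>3k/4\}}$ is thus well defined on a subspace of $L^1(\mathcal M)$, with norm at most $\eta$. By the Hahn–Banach theorem, it is represented by a function on $\mathcal M$ bounded by $\eta$. After averaging over permutations of the signs, this function depends only on $W$. Use it as the middle part of $G$ in (10).

Now $G(W)$ is orthogonal to every polynomial of degree at most $D$. Hence

$$
G(W)=\sum_{|S|>D}\widehat G(S)\prod_{l\in S}\omega_l,\qquad\sum_S\widehat G(S)^2\le1 .
$$

For signs as in (11), put $\chi=k\delta^2/196\le D$. By independence and the Cauchy–Schwarz inequality,

$$
|\mathbb EG(W)|^2\le\sum_{i\ge D}\frac{\chi^i}{i!}\le\Big(\frac{e\chi}D\Big)^D\le\delta^{2D},
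$$

because $64e<196$. This proves (11).

*Step 2: the inclusion probability.* Take $D_j=D_02^j$, and let $k_j=64D_j$, $\eta_j$ and $G_j$ be given by Step 1. Choose $D_0\ge9$, depending only on $\gamma$, so that

$$
\zeta:=\sum_{j\ge0}k_j\eta_j\le\gamma/4 .
$$

For $t\in\mathbb R$, put $W_j(t)=\#\{l:M_{jl}>t\}$ and

$$
\Pi^+(t)=\prod_{j=0}^JG_j(W_j(t)),\qquad\Pi^-(t)=\prod_{j=0}^JG_j(k_j-W_j(t)),\qquad A=q(1-\Pi^+-\Pi^-).
$$

By independence, (11) and $D_j\ge2^{j+1}$,

$$
|\mathbb EA(a)-q|\le2\prod_{j=0}^J\delta_j^{\,2^{j+1}}. \tag{12}
$$

*Step 3: an interval with inclusion probability $A$.* Call group $j$ high at $t$ if $W_j(t)>3k_j/4$, and low if $W_j(t)<k_j/4$. Let $\mathcal J$ be the set of $t$ at which the groups are neither all high nor all low. Since each $W_j$ is nonincreasing, $\mathcal J$ is a bounded interval. By (10), $A=0$ off $\mathcal J$, and $|\Pi^\pm|\le\eta_0\le\zeta/64$ on $\mathcal J$.

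As $t$ crosses $\mathcal J$, split the jumps of $(W_j(t))_j$ into unit decrements of one coordinate. No intermediate vector is all high or all low. A decrement of $W_j$ changes $\Pi^+$ by at most $2\eta_j$, except when group $j$ ceases to be high. At the $i$-th such exceptional step, at least $i$ other groups are already not high, so the change is at most $2\eta_0^i$.

The variation of $\Pi^+$ on $\mathcal J$ is therefore at most $2\zeta+2\eta_0/(1-\eta_0)\le3\zeta$. By symmetry the same holds for $\Pi^-$. Thus $A$ is a nonnegative step function with bounded support, whose total variation on $\mathbb R$ is at most

$$
2q(1+\zeta)+6q\zeta\le2q+8\zeta\le2 .
$$

For $v>0$, the set $\{A>v\}$ is a finite union of intervals. Its number of components, integrated over $v$, is half the total variation of $A$, and so is at most $1$. Draw a pair ($v$, component of $\{A>v\}$) according to Lebesgue measure times counting measure, and let $\mathcal C$ be that component. With the remaining probability, let $\mathcal C$ be empty. Then, for every $t$,

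$$
\mathbb P\big(t\in\mathcal C\mid(M_{jl})\big)=A(t).
$$

The coverage bound now follows from (12).

*Step 4: the length.* Let $|t-a|\ge6\tau$ and $\pi=\tau^2/(t-a)^2<1/32$. If $t\in\mathcal J$, then in some group $j$ at least $k_j/4$ estimators satisfy $|M_{jl}-a|\ge|t-a|$. Chebyshev's inequality and independence give

$$
\mathbb P(t\in\mathcal C)\le\sum_j2^{k_j}\pi^{k_j/4}\le\sum_{i\ge1}(16\pi)^i\le32\pi .
$$

Integrating over $t$ yields $\mathbb E|\mathcal C|\le12\tau+64\tau/6\le24\tau$. $\square$

**Proof of Lemma 4.** We use the classical randomized median unbiased estimator, see Lehmann and Romano (2005). Let $S$ be the sum of the $m$ variables, and let $V$ be an independent uniform variable on $(0,1)$.

For $t\in[0,1]$, let $\mu(t)$ be the median of $\mathrm{Bin}(m,t)+V$. At each point of $(0,m+1)$, the distribution function of this sum is continuous and strictly decreasing in $t$. Hence $\mu$ is continuous and strictly increasing, from $1/2$ to $m+1/2$. Extend it by $\mu(t)=mt+1/2$ outside $[0,1]$, and put $M=\mu^{-1}(S+V)$.

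If all the means equal $a$, then $\mathbb P(M>a)=1/2$. In general, the Kullback–Leibler divergence from this case is at most $mr^2/(a(1-a))\le16mr^2/3$. Pinsker's inequality gives the first bound.

A median lies within one standard deviation of the mean, and $m/4+1/12\le m/3$. So $|\mu(t)-mt-1/2|\le\sqrt{m/3}$ for every $t$, and

$$
\Big|M-\frac{S+V-1/2}m\Big|\le\frac1{\sqrt{3m}} .
$$

The variable $(S+V-1/2)/m$ has mean within $r$ of $a$ and variance at most $1/(3m)$. The second bound follows. $\square$
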